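# Near-Optimal Initialization-Robust Active Learning Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free active learning seeks a batch of points whose labels make a trained neural network both accurate and insensitive to its initialization. The existing guarantees assume infinite width and a frozen tangent kernel, and they do not say how robust the best batch can be. We treat finite ReLU networks trained by an arbitrary procedure. We show that, on every unlabelled pool, the best guarantee is governed by the pool's $k$-means cost $\Phi_n$ with $n$ centres. For one-hidden-layer networks of any width and bounded norm, the optimal worst-case output variance is $\Phi_n/n$, up to logarithms and one factor of the input dimension. For Lipschitz deep networks with $P$ parameters, it is $\min\{1,P/n\}\,\Phi_n$, up to logarithms and one factor of the depth. A single batch of $2n$ points attains these bounds for all such architectures at once. It is chosen without labels, training or a model. The lower bounds hold for every set of $n$ points, so they also cover methods that retrain after each query.

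## 1. Introduction

When labels are scarce, many neural networks (NNs) fit the labelled data, and the initialization helps decide which one training returns. Hemachandra et al. (2023) argued that active learning should therefore pursue *initialization robustness* as well as accuracy. They also proposed doing so without training any model. Their EV-GP criterion minimizes the average posterior variance of a Gaussian process whose covariance is the neural tangent kernel (NTK). For an infinitely wide NN with a frozen NTK, this quantity bounds both the output variance and the generalization error.

Two questions remain. Firstly, an NN that learns features, or is trained for long with weight decay, no longer follows its initial kernel. Can points chosen before training still control it? Secondly, an upper bound does not show that a batch is a good choice. How robust is the best batch of a given size, and how much is lost by selecting without training?

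We answer both questions for guarantees that depend only on the training loss and the norm of the trained NN. Let $\Phi_n$ be the smallest mean squared distance from a pool in $\mathbb R^d$ to $n$ of its points. Up to logarithmic factors, the worst-case output variance of unit-norm NNs that fit the labels is as follows.

| Networks | Attained by our batch of $2n$ points | Unavoidable for every set of $n$ points |
|---|---|---|
| One hidden layer, any width | $d\,\Phi_n/n$ | $\Phi_n/n$ |
| $P$ parameters, depth $L$ | $\min\{1,PL/n\}\,\Phi_n$ | $\min\{1,P/n\}\,\Phi_n$ |

The last entry requires $P$ to exceed $d$ by logarithmic factors, and $L$ to be at least logarithmic. No density or manifold assumption is made on the pool.

The batch (Sec. 3) comes from $k$-means++ followed by one round of importance sampling. It does not depend on the architecture, so model selection can wait until the labels arrive. Our main technical result is the lower bound for one hidden layer (Sec. 4.1). The usual argument hides one bump between the labelled points and loses a factor exponential in the dimension. We replace it by a spectral argument that loses only logarithms. Lastly, we show that EV-GP and uniform sampling can both be far from optimal in this setting (Sec. 4.3).

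## 2. Problem Setup and Background

The unlabelled pool $\mathcal X_U\subset\mathbb R^d$ has $N$ points, with repetitions allowed. As in the experiments of Hemachandra et al. (2023), the pool also serves as the reference test set. Let $\mu$ be its uniform distribution. For weights $W\ge0$ on the pool, write $\|f\|_W^2=\sum_xW(x)|f(x)|^2$. The budget satisfies $2\le n<N$. For nonempty $S\subset\mathcal X_U$, define
$$
\Phi(S)=\mathbb E_{x\sim\mu}\operatorname{dist}(x,S)^2,\qquad \Phi_n=\min_{|S|\le n}\Phi(S).
$$
We write $\phi(t)=\max\{t,0\}$ and $\ell=\log_2(2N)$. The aspect ratio $\Delta$ is the largest distance in the pool divided by the smallest nonzero distance. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1. Network Norms

Let $\operatorname{Lip}(f)$ be the Lipschitz constant of $f$ restricted to the pool. It can be computed without labels and never exceeds the global Lipschitz constant. We use two kinds of families of *units*:

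- $\mathcal D_1$ consists of the neurons $\phi(w^\top x+b)$ with $\operatorname{Lip}(x\mapsto w^\top x)\le1$.
- $\mathcal D_{P,L}$, for $P>d$, consists of the feed-forward ReLU networks $g$ with $\operatorname{Lip}(g)\le1$, at most $P$ weights and biases, and at most $L$ layers. The wiring is arbitrary, and shared weights are counted with multiplicity.

For such a family $\mathcal D$, define the seminorm
$$
\|f\|_{\mathcal D}=\inf\Big\{\sum_{j\ge1}|a_j|\ :\ f=a_0+\sum_{j\ge1} a_jg_j\text{ on }\mathcal X_U,\ g_j\in\mathcal D\Big\},
$$
where the sums are finite. A one-hidden-layer NN of any width, with parameter vector $\theta$, satisfies
$$
\|f\|_{\mathcal D_1}\le\sum_j|a_j|\,|w_j|\le\tfrac12|\theta|^2 .
$$
The middle expression is the Euclidean path norm, which underlies the variation norm of Bach (2017). The last is the weight decay penalty. A deep NN with $P$ parameters and $L$ layers satisfies $\|f\|_{\mathcal D_{P,L}}\le\operatorname{Lip}(f)$.

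### 2.2. Worst-Case Output Variance

Suppose that training from a random initialization $\theta_0$ returns $f_{\theta_0}$. Its average output variance is
$$
\operatorname{Var}(f_{\theta_0})=\mathbb E_{\theta_0}\|f_{\theta_0}-\mathbb E f_{\theta_0}\|_\mu^2 .
$$
Outside the kernel regime, no general formula for this variance is available. We therefore study
$$
\mathcal E_{\mathcal D}(S)=\sup\{\|g\|_\mu^2\ :\ g|_S=0,\ \|g\|_{\mathcal D}\le1\},
$$
the squared radius of information of $S$ (Novak & Woźniakowski, 2008).

Up to a constant, $B^2\mathcal E_{\mathcal D}(S)$ is the best variance guarantee for NNs of norm at most $B$ that fit the labels on $S$. Two independent runs differ by a function of norm at most $2B$ that vanishes on $S$. The variance is half their expected squared distance, so it is at most $2B^2\mathcal E_{\mathcal D}(S)$.

Conversely, let the labels come from any $f^*$ of norm at most $B/2$, and let $g$ be feasible in the supremum. Both networks $f^*\pm Bg/2$ have zero squared loss and norm at most $B$. Gradient descent on this loss stays at either one. An initialization supported equally on the two therefore gives variance $B^2\|g\|_\mu^2/4$.

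Our upper bounds thus cover every initialization scheme. Our lower bounds concern the least favourable scheme, which need not be Gaussian.

## 3. Initialization-Robust Active Learning for Finite Networks

We first describe the batch (Sec. 3.1). We then prove one inequality that controls both the output variance (Sec. 3.2) and the generalization error (Sec. 3.3).

### 3.1. Selection Rule

> **Algorithm 1.** *Input:* pool $\mathcal X_U$ and integer $n$.
>
> 1. Run $k$-means++ seeding with $n$ centres, and partition the pool into cells by nearest centre.
> 2. Draw one *anchor* uniformly from each cell. Let $z(x)$ be the anchor of the cell of $x$, and set $\hat\Phi=\mathbb E_\mu|x-z(x)|^2$.
> 3. Draw $x_1,\dots,x_n$ independently from $q(x)=\mu(x)\big(|x-z(x)|^2+\hat\Phi\big)/(2\hat\Phi)$. If $\hat\Phi=0$, use $q=\mu$.
> 4. Query the set $\hat S$ of all anchors and all $x_i$. Return the weights $W=(W_1+W_2+W_3)/3$, where
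> $$W_1=\sum_x\mu(x)\delta_{z(x)},\quad W_2=\frac1n\sum_i\frac{\mu(x_i)}{q(x_i)}\delta_{x_i},\quad W_3=\frac1n\sum_i\frac{\mu(x_i)}{q(x_i)}\delta_{z(x_i)}.$$

The algorithm takes $O(Nnd)$ time and uses at most $2n$ labels. It is a stratified form of sensitivity sampling for $k$-means (Langberg & Schulman, 2010). The weighted training loss $\|f-y\|_W^2$ involves only queried labels. The weights play no role if the NN fits those labels exactly.

### 3.2. Guarantee on the Output Variance

Set $p=d$ for $\mathcal D_1$, and $p=PL\log P$ for $\mathcal D_{P,L}$.

**Theorem 3.1 (Informal).** *With probability at least $0.9$, for all the families $\mathcal D$ and all $f$ simultaneously,*
$$
\|f\|_\mu^2\le24\|f\|_W^2+\kappa\|f\|_{\mathcal D}^2,\qquad \kappa=\tilde O\big(\min\{1,p/n\}\,\Phi_n\big).\tag{1}
$$

To sketch the proof, write $f=f\circ z+(f-f\circ z)$. The anchors determine the first term. If $f$ has unit norm, the second term is at most $|x-z(x)|$ in absolute value. After rescaling, it lies in the absolutely convex hull of a bounded class of pseudo-dimension $O(p)$. Taking this hull does not increase Rademacher complexity, which is why the width does not appear. The formal statement and proof are in App. A.

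Applying (1) to the difference of two independent runs gives, for any labels $y$ and any training procedure,
$$
\operatorname{Var}(f_{\theta_0})\le24\,\mathbb E_{\theta_0}\|f_{\theta_0}-y\|_W^2+2\kappa\,\mathbb E_{\theta_0}\|f_{\theta_0}\|_{\mathcal D}^2 .\tag{2}
$$
The runs need not reach the same minimum or even use the same width. We make no claim that an optimizer achieves a small loss and a small norm, but both can be checked after training. For one hidden layer, the bound complements NTK theory, in whose scaling the path norm grows with the width.

### 3.3. Connection with Generalization Error

Let $f^*$ be any comparison network. Applying (1) to $f-f^*$ gives
$$
\|f-f^*\|_\mu^2\le48\|f-y\|_W^2+48\|f^*-y\|_W^2+\kappa\big(\|f\|_{\mathcal D}+\|f^*\|_{\mathcal D}\big)^2.\tag{3}
$$
The weights satisfy $\mathbb EW=\mu$. Hence, for fixed $f^*$ and $y$, the expectation of $\|f^*-y\|_W^2$ is the error of $f^*$ on the whole pool. This allows noisy labels and misspecified models.

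As an example, suppose the pool can be covered by $O(r^{-d'})$ balls of each radius $r\le1$. Then $\Phi_n=O(n^{-2/d'})$. With noiseless labels, one-hidden-layer NNs of bounded norm that fit a target of bounded norm have variance and squared error $\tilde O(d\,n^{-1-2/d'})$.

## 4. Optimality on Every Pool

Every active learner ends with some labelled set $S$. We bound $\mathcal E_{\mathcal D}(S)$ from below for each $S$, so the way it was chosen is irrelevant.

### 4.1. One Hidden Layer

**Theorem 4.1 (Informal).** *For every pool and every set $S$ of at most $n$ points,*
$$
\mathcal E_{\mathcal D_1}(S)\ge\frac{\Phi(S)}{n\,\operatorname{polylog}N}.
$$

We sketch the proof given in App. C. If a small ball far from $S$ carries enough mass, a single bump suffices. Otherwise, the points far from $S$ are spread out. A stationary kernel with a suitable length scale then has substantial trace beyond its first $n$ eigenvalues.

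This is not yet enough, since that trace may be divided among very many small eigenvalues. We interpolate between length scales by repeatedly doubling a set of random frequencies. Each doubling increases the trace beyond rank $n$ by at most $n$ times the $(n+1)$th eigenvalue. Only logarithmically many doublings are needed per scale, so some intermediate kernel has a large $(n+1)$th eigenvalue. This yields a large function vanishing on $S$, and a window applied to that function produces a network of small norm.

### 4.2. Deep Networks

**Theorem 4.2 (Informal).** *Suppose $P\ge d\operatorname{polylog}(N\Delta)$ and $L\ge C\log(N\Delta)$. For every set $S$ of at most $n$ points,*
$$
\mathcal E_{\mathcal D_{P,L}}(S)\ge\min\{1,P/n\}\,\frac{\Phi(S)}{\operatorname{polylog}N}.
$$

The proof (App. D) hashes the cells of a random grid into $2n$ buckets. It builds a Lipschitz network supported on buckets that contain no labelled point.

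The formal versions of the three theorems give our main conclusion.

**Corollary 4.3.** *With probability at least $0.9$, the batch $\hat S$ of Algorithm 1 satisfies*
$$
\mathcal E_{\mathcal D_1}(\hat S)\le Cd\,\ell^{13}\min_{|S|\le n}\mathcal E_{\mathcal D_1}(S),
$$
*and, for all $P,L$ allowed by Theorem D.1 simultaneously,*
$$
\mathcal E_{\mathcal D_{P,L}}(\hat S)\le CL(\log P)\,\ell^{8}\min_{|S|\le n}\mathcal E_{\mathcal D_{P,L}}(S).
$$
*If the Euclidean path norm replaces $\|\cdot\|_{\mathcal D_1}$, the first bound holds with $d^2$ in place of $d$.*

*Proof.* A function vanishing on $\hat S$ has $\|f\|_W=0$, so (1) gives $\mathcal E_{\mathcal D}(\hat S)\le\kappa$. By Theorem A.1 with $\beta=0.05$ and Markov's inequality for $\hat\Phi$, we have $\kappa\le C\ell^4\min\{1,p/n\}\Phi_n$ with probability at least $0.9$. Compare this with Theorems C.1 and D.1, using $\Phi(S)\ge\Phi_n$. ∎

The lower bounds also limit prediction. Run any deterministic adaptive learner on all-zero labels, and let $S$ be its queries. It cannot distinguish the targets $\pm Bg$ when $g|_S=0$. Its worst-case squared error over targets of norm at most $B$ is therefore at least $B^2\mathcal E_{\mathcal D}(S)$. Thus the same training-free batch is near-optimal for both goals.

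### 4.3. Comparison with Other Criteria

On the unit sphere, the normalized NTK of a fully connected ReLU network has the form $\Theta(x^\top x')$, where
$$
\Theta(t)=\sum_{j\ge0}\gamma_jt^j,\quad \gamma_j\ge0,\quad\Theta(1)=1,\quad 1-\Theta(t)\ge c_\Theta\sqrt{1-t}\ \text{ on }[0,1]\tag{4}
$$
for some $c_\Theta>0$ (see Bietti & Bach, 2021). Because of the square root, EV-GP values small distances much more than $\Phi$ does.

**Proposition 4.4.** *Let $\Theta$ satisfy (4), and let $b\ge2$. For arbitrarily large $N$, there is a pool on which the EV-GP-optimal set $S$ of $b$ points satisfies*
$$
\mathcal E_{\mathcal D_1}(S)\ge\frac{c_\Theta^2N}{18b^2}\min_{|S'|\le2}\mathcal E_{\mathcal D_1}(S').
$$
*A uniform sample of $b$ points satisfies the same inequality with probability at least $1-b/N$.*

App. E proves this. It also shows that the factor $d$ in Theorem 3.1 is necessary on some pools, whatever the selection rule.

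## 5. Related Works

The variance caused by initialization has mainly been analysed in or near the kernel regime (He et al., 2020; Kobayashi et al., 2022; Chen et al., 2024). Hemachandra et al. (2023) made it an objective for data selection, and used $k$-means++ as an experimental baseline.

Geometric selection rules are well established. Sener & Savarese (2018) bound a loss by a covering radius, and Ash et al. (2020) run $k$-means++ on gradient embeddings. Closest to Algorithm 1, Axiotis et al. (2024) use clustering and sensitivity sampling to estimate the average of a Hölder-continuous loss, with error depending on the clustering cost. Inequality (1) instead holds uniformly over networks of unlimited width, and we match it with a lower bound on each pool. Its proof uses the fast rates of Srebro et al. (2010).

Label-independent selection has strong guarantees for linear regression (Chen & Price, 2019), single neurons (Gajjar et al., 2023) and prediction layers on fixed representations (Huang et al., 2024). Zhu & Nowak (2022) obtain near-minimax label complexity for adaptive neural classification under smoothness and noise conditions.

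In optimal recovery, it is classical that the distance to the sample determines the error for the full Lipschitz class. Our deep-network upper bound reduces to this fact when $P\ge n$. Krieg & Sonnleitner (2024) characterize the quality of point sets for Sobolev classes through norms of the distance function. On the cube, Voigtlaender (2022) determines the sampling rates of Fourier–Barron classes up to logarithms; see also Jahn et al. (2023). For smoothness one, his exponent agrees with the example in Sec. 3.3. These results concern Lebesgue measure in fixed dimension. We know of no earlier characterization for NNs on arbitrary pools with polynomial dependence on the dimension.

Our ridge decomposition follows Barron (1993) and Ongee et al. (2020). Bumps hidden between samples are a standard lower-bound device, applied to NNs by Berner et al. (2023). The deep construction combines shifted grids and hashing, both standard, with bit extraction (see Bartlett et al., 2019).

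## 6. Conclusion

Initialization robustness can be guaranteed before training, without infinite width or a frozen kernel. The $k$-means cost of the pool governs the best such guarantee, and one inexpensive batch nearly attains it. Three questions remain open: whether an efficient algorithm can remove the factor $d$ in Corollary 4.3, what the optimal width-independent bound is for several hidden layers under weight decay, and how large the variance is under a specified Gaussian initialization.

## References

- Arthur, D. and Vassilvitskii, S. k-means++: The advantages of careful seeding. *SODA*, 2007.
- Ash, J. T., Zhang, C., Krishnamurthy, A., Langford, J., and Agarwal, A. Deep batch active learning by diverse, uncertain gradient lower bounds. *ICLR*, 2020.
- Axiotis, K. et al. Data-efficient learning via clustering-based sensitivity sampling: Foundation models and beyond. *ICML*, 2024.
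- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Berner, J., Grohs, P., and Voigtlaender, F. Learning ReLU networks to high uniform accuracy is intractable. *ICLR*, 2023.
- Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- Chen, G., Li, Y., and Lin, Q. On the impacts of the random initialization in the neural tangent kernel theory. arXiv:2410.05626, 2024.
- Chen, X. and Price, E. Active regression via linear-sample sparsification. *COLT*, 2019.
- Gajjar, A., Hegde, C., and Musco, C. Active learning for single neuron models with Lipschitz non-linearities. *AISTATS*, 2023.
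- He, B., Lakshminarayanan, B., and Teh, Y. W. Bayesian deep ensembles via the neural tangent kernel. *NeurIPS*, 2020.
- Hemachandra, A., Dai, Z., Singh, J., Ng, S.-K., and Low, B. K. H. Training-free neural active learning with initialization-robustness guarantees. *ICML*, 2023.
- Huang, S.-J., Li, Y., Sun, Y., and Tang, Y.-P. One-shot active learning based on Lewis weight sampling for multiple deep models. arXiv:2405.14121, 2024.
- Jahn, T., Ullrich, T., and Voigtlaender, F. Sampling numbers of smoothness classes via $\ell^1$-minimization. *J. Complexity*, 2023.
- Kobayashi, S., Vilimelis Aceituno, P., and von Oswald, J. Disentangling the predictive variance of deep ensembles through the neural tangent kernel. *NeurIPS*, 2022.
- Krieg, D. and Sonnleitner, M. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.
- Langberg, M. and Schulman, L. J. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.
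- Novak, E. and Woźniakowski, H. *Tractability of Multivariate Problems*, Vol. I. EMS, 2008.
- Ongee, G., Willett, R., Soudry, D., and Srebro, N. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.
- Sener, O. and Savarese, S. Active learning for convolutional neural networks: A core-set approach. *ICLR*, 2018.
- Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Voigtlaender, F. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv preprint, 2022.
- Zhu, Y. and Nowak, R. Active learning with neural networks: Insights from nonparametric statistics. *NeurIPS*, 2022.

## A. Proof of Theorem 3.1

### A.1. Cited Results

For a class $\mathcal H$ of $[-1,1]$-valued functions and independent random signs $\varepsilon_i$, define
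$$
\mathcal R_n(\mathcal H)=\sup_{x_1,\dots,x_n}\mathbb E_\varepsilon\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\varepsilon_ih(x_i)\Big|.
$$
This is unchanged when $\mathcal H$ is replaced by its absolutely convex hull. We use four published results.

**(F1)** The expected cost of $k$-means++ with $n$ centres is at most $8(\ln n+2)\Phi_n$ (Arthur & Vassilvitskii, 2007).

**(F2)** For an i.i.d. sample of size $n$, with probability at least $1-\beta$, every $h\in\mathcal H$ satisfies
$$
\mathbb Eh^2\le\frac2n\sum_ih(x_i)^2+C\Big(\mathcal R_n(\mathcal H)^2\log^3n+\frac{\log(1/\beta)}n\Big).
$$
This is Theorem 1 of Srebro et al. (2010) for the squared loss, followed by the AM–GM inequality.

**(F3)** If $\mathcal H$ has pseudo-dimension at most $v\ge1$, then $\mathcal R_n(\mathcal H)\le C\sqrt{v/n}$. This follows from Dudley's entropy bound and Theorem 2.6.7 of van der Vaart & Wellner (1996).

**(F4)** Thresholded ReLU networks with a fixed wiring, $P$ parameters and $L$ layers have VC dimension $O(PL\log P)$ (Bartlett et al., 2019).

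### A.2. The Sampling Inequality

**Theorem A.1 (Formal version of Theorem 3.1).** *Algorithm 1 satisfies $\mathbb EW=\mu$ and $\mathbb E\hat\Phi\le16(\ln n+2)\Phi_n$. For $\beta\in(0,1)$, with probability at least $1-\beta$, inequality (1) holds for all the families $\mathcal D$ and all $f$ of finite norm, with*
$$
\kappa=C\hat\Phi\,\min\Big\{1,\frac{p\log^3n+\log(1/\beta)}n\Big\}.
$$

*Proof.* Given the cells, $\mathbb EW_1=\mu$. Given also the anchors, $\mathbb EW_2=\mu$ and $\mathbb EW_3=W_1$. Hence $\mathbb EW=\mu$.

Two independent points of a cell have expected squared distance twice the variance of the cell. That variance is at most the mean squared distance to the cell's $k$-means++ centre. So (F1) gives the bound on $\mathbb E\hat\Phi$.

Now condition on the cells and anchors. Since $\|f\circ z\|_\mu=\|f\|_{W_1}$,
$$
\|f\|_\mu^2\le2\|f\|_{W_1}^2+2\|f-f\circ z\|_\mu^2.\tag{5}
$$
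All units are 1-Lipschitz on the pool, so $\|f-f\circ z\|_\mu^2\le\hat\Phi\|f\|_{\mathcal D}^2$. This proves (1) with $\kappa=2\hat\Phi$. For the other term of the minimum, assume $\hat\Phi>0$ and define
$$
s(x)=\big(|x-z(x)|^2+\hat\Phi\big)^{1/2},\qquad h_f(x)=\frac{f(x)-f(z(x))}{s(x)},\qquad\mathcal H=\{h_g:g\in\mathcal D\}.
$$
The functions in $\mathcal H$ take values in $[-1,1]$. We claim that $\mathcal H$ has pseudo-dimension $O(p)$.

For $\mathcal D_1$, fix $x$ and a threshold $t$. Put $u=w^\top x+b$ and $u'=w^\top z(x)+b$. Whether $h_g(x)>t$ is determined by the signs of
$$
u,\quad u',\quad u-ts(x),\quad -u'-ts(x),\quad u-u'-ts(x).
$$
These are five affine functions of $(w,b)\in\mathbb R^{d+1}$. Thus $r\ge d+1$ pairs $(x,t)$ admit at most $(Cr/(d+1))^{d+1}$ patterns, and shattering requires $r=O(d)$.

For $\mathcal D_{P,L}$, the map $(x,x',t')\mapsto g(x)-g(x')-t'$ is a network with $O(P)$ parameters and $O(L)$ layers. By (F4), each wiring gives pseudo-dimension $O(p)$. There are $P^{O(P)}$ wirings, so Sauer's lemma gives the same order for their union.

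If $\|f\|_{\mathcal D}<1$, then $h_f$ lies in the absolutely convex hull of $\mathcal H$. Moreover,
$$
2\hat\Phi\,h_f(x)^2=\frac{\mu(x)}{q(x)}\big(f(x)-f(z(x))\big)^2.
$$
Apply (F2) and (F3) to the sample from $q$, multiply by $2\hat\Phi$, and use homogeneity in $f$. With probability at least $1-\beta$, every $f$ satisfies
$$
\|f-f\circ z\|_\mu^2\le4\|f\|_{W_2}^2+4\|f\|_{W_3}^2+C\hat\Phi\,\frac{p\log^3n+\log(1/\beta)}n\|f\|_{\mathcal D}^2 .
$$
Substituting into (5) proves (1) for this family. To cover all families, use failure probability $\beta/4$ for $\mathcal D_1$ and $\beta/(4P^2L^2)$ for $\mathcal D_{P,L}$. These sum to less than $\beta$, and the additional logarithms are $O(p)$. ∎

## B. A Common Reduction for the Lower Bounds

Fix $S$ with $1\le|S|\le n$ and $\Phi(S)>0$. When $\Phi(S)=0$, both lower bounds are trivial.

**Lemma B.1.** *There are an integer $m$ with $2\log_2(4N)\le m\le C\ell$, a linear map $A:\mathbb R^d\to\mathbb R^m$, a number $t>0$ and a nonempty $F\subset\mathcal X_U$ such that:*

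1. *$|Ax-Ax'|\le|x-x'|$ on the pool, and $\|A\|\le C\sqrt d$;*
2. *$|Ax-Ax'|\ge t$ for all $x\in F$ and $x'\in S$;*
3. *$t^2\mu(F)\ge c\,\Phi(S)/m$, and $2t$ is a distance between two pool points.*

*Proof.* By the Johnson–Lindenstrauss lemma, a suitably scaled Gaussian matrix with $m=\lceil C\ell\rceil$ rows satisfies
$$
\tfrac12|x-x'|\le|Ax-Ax'|\le|x-x'|
$$
on the pool with probability at least $1/2$. Its expected squared Frobenius norm is at most $d$. By Markov's inequality, some outcome also has $\|A\|\le C\sqrt d$.

Let $r_1\ge\dots\ge r_N$ be the distances from the pool points to $S$. Choose $i$ to maximize $ir_i^2/N$. Then
$$
\Phi(S)=\frac1N\sum_jr_j^2\le\frac{ir_i^2}N\sum_{j=1}^N\frac1j .
$$
Take $t=r_i/2$ and $F=\{x:\operatorname{dist}(x,S)\ge r_i\}$. ∎

## C. Proof of Theorem 4.1

**Theorem C.1 (Formal version of Theorem 4.1).** *For every $S\subset\mathcal X_U$ with $1\le|S|\le n$,*
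$$
\mathcal E_{\mathcal D_1}(S)\ge\frac{c\,\Phi(S)}{n\,\ell^9}.
$$
*With the Euclidean path norm, the same bound holds after division by $d$.*

Throughout this appendix, we replace the pool, $S$ and $F$ by their images under the map $A$ of Lemma B.1. For complex-valued $g$, let $\|g\|_V$ be the infimum of $\sum_{j\ge1}|a_j|$ over representations
$$
g(x)=a_0+\sum_{j\ge1}a_j\phi(w_j^\top x+b_j),\qquad |w_j|=1,\quad a_j\in\mathbb C,
$$
on the projected pool. Define
$$
\mathcal E=\sup\{\|g\|_\mu^2:\ g\text{ real},\ g|_S=0,\ \|g\|_V\le1\}.
$$
Composing such a neuron with $A$ gives a member of $\mathcal D_1$ whose weight vector has length at most $C\sqrt d$. It therefore suffices to prove $\mathcal E\ge c\,\Phi(S)/(nm^9)$. Taking real and imaginary parts gives
$$
\|g\|_\mu^2\le2\mathcal E\|g\|_V^2\qquad\text{for every complex }g\text{ with }g|_S=0.\tag{6}
$$

### C.1. A Fourier Bound on the Network Norm

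**Lemma C.2.** *Let $g(x)=\int G(\xi)e^{i\xi^\top x}d\xi$, where $G$ is a Schwartz function on $\mathbb R^m$. Every translate of $g$ has squared norm $\|\cdot\|_V^2$ at most $16I_0I_2$, where*
$$
I_0=\int|\xi|^2|G|,\qquad I_2=\int\Big(m(m+1)|G|+2(m+1)|\xi||\nabla G|+|\xi|^2|\nabla^2G|\Big),
$$
*and $|\nabla^2G|$ is the Frobenius norm.*

*Proof.* In polar coordinates,
$$
g(x)=\int_{\mathbb S^{m-1}}g_w(w^\top x)\,dw,\qquad g_w(u)=\int_0^\infty r^{m-1}G(rw)e^{iru}\,dr .
$$
Put $H_w(r)=r^{m+1}G(rw)$, so that $g_w''(u)=-\int_0^\infty H_w(r)e^{iru}dr$. Since $H_w(0)=H_w'(0)=0$, two integrations by parts give
$$
|g_w''(u)|\le\min\{\|H_w\|_1,\ \|H_w''\|_1/u^2\}.
$$
Hence $\|g_w''\|_1\le4(\|H_w\|_1\|H_w''\|_1)^{1/2}$.

For any $T$ and all $u\ge-T$, Taylor's formula gives
$$
g_w(u)=g_w(-T)+g_w'(-T)\phi(u+T)+\int_{-T}^\infty g_w''(b)\phi(u-b)\,db .
$$
By the Riemann–Lebesgue lemma, $g_w'$ vanishes at $-\infty$. Thus $|g_w'(-T)|\le\int_{-\infty}^{-T}|g_w''|$. Now $\|\cdot\|_V$ is a seminorm on a finite-dimensional space, so the triangle inequality applies to integrals. Taking $T$ large shows that every translate of $g_w(w^\top x)$ has norm at most $\|g_w''\|_1$.

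Integrate over $w$ and apply Cauchy–Schwarz. We have $\int\|H_w\|_1dw=I_0$, and the product rule gives $\int\|H_w''\|_1dw\le I_2$. ∎

### C.2. From an Eigenvalue to a Network

For a positive semidefinite kernel $K$, let $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$ be the eigenvalues of its Gram matrix on the pool, divided by $N$. For $R>0$, let $\varrho_R$ be the probability density on $\mathbb R^m$ proportional to $e^{-R|\xi|}$. Its characteristic function is the normalized Poisson kernel
$$
K_R(x,x')=\int e^{i\xi^\top(x-x')}\varrho_R(\xi)\,d\xi=\Big(1+\frac{|x-x'|^2}{R^2}\Big)^{-(m+1)/2}.
$$

**Lemma C.3.** *Let $\varrho$ be a finite mixture of translates of $\varrho_R$, and let $K(x,x')=\int e^{i\xi^\top(x-x')}\varrho(\xi)d\xi$. Then*
$$
\lambda_{n+1}(K)\le\frac{Cm^2\mathcal E}{R^2}\int(1+R|\xi|)^4\varrho(\xi)\,d\xi .
$$

*Proof.* The quantity $\mathcal E$ scales as a squared length, so we may rescale the pool and take $R=1$. Then
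$$
\varrho(\eta)\le e^{|\xi-\eta|}\varrho(\xi)\qquad\text{for all }\xi,\eta.\tag{7}
$$
Assume $\lambda_{n+1}(K)>0$. The span of the top $n+1$ eigenvectors contains a nonzero $v$ such that $u=\sum_xv_xK(\cdot,x)$ vanishes on $S$. Normalize it by $v^*Kv=1$. Then $\|u\|_\mu^2\ge\lambda_{n+1}(K)$. Also $u(x)=\int U(\eta)e^{i\eta^\top x}d\eta$, where
$$
U(\eta)=\varrho(\eta)\sum_xv_xe^{-i\eta^\top x},\qquad\int\frac{|U|^2}\varrho=1 .
$$

Choose the Gaussian window $\chi(x)=\int X(\zeta)e^{i\zeta^\top x}d\zeta$, with $X(\zeta)\propto e^{-m|\zeta|^2/4}$ and $\int\chi^2=1$. Then $(2\pi)^mX^2$ is the density of $\mathcal N(0,I/m)$. Direct differentiation gives
$$
|\nabla^jX(\zeta)|\le m^j(1+|\zeta|)^2X(\zeta),\qquad j=0,1,2 .
$$
For $z\in\mathbb R^m$, set $u_z(x)=\chi(x-z)u(x)$. Each $u_z$ vanishes on $S$, and
$$
\int\|u_z\|_\mu^2\,dz=\|u\|_\mu^2.\tag{8}
$$
The translate $u_z(\cdot+z)$ has the form required by Lemma C.2, with the Schwartz function
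$$
G_z(\xi)=\int U(\eta)e^{i\eta^\top z}X(\xi-\eta)\,d\eta .
$$
Plancherel's identity in $z$, followed by (7), gives for $j=0,1,2$
$$
\begin{aligned}
\iint\frac{|\nabla^jG_z(\xi)|^2}{\varrho(\xi)}\,dz\,d\xi
&=(2\pi)^m\iint\frac{|U(\eta)|^2|\nabla^jX(\xi-\eta)|^2}{\varrho(\xi)}\,d\eta\,d\xi\\
&\le m^{2j}\,\mathbb E_{\zeta\sim\mathcal N(0,I/m)}\big[(1+|\zeta|)^4e^{|\zeta|}\big]\le Cm^{2j}.
\end{aligned}
$$
The last constant is independent of $m$, because Jensen's inequality gives $\mathbb Ee^{|\zeta|^2/4}\le\sqrt2$.

Define
$$
Q(z)=\sum_{j=0}^2m^{-2j}\int\frac{|\nabla^jG_z|^2}\varrho,\qquad M_4=\int(1+|\xi|)^4\varrho .
$$
We have shown that $\int Q(z)dz\le C$. By Cauchy–Schwarz, the integrals of Lemma C.2 for $G_z$ satisfy $I_0\le(M_4Q(z))^{1/2}$ and $I_2\le Cm^2(M_4Q(z))^{1/2}$. Therefore $\|u_z\|_V^2\le Cm^2M_4Q(z)$. Combining this with (6) and (8) gives
$$
\lambda_{n+1}(K)\le2\mathcal E\int\|u_z\|_V^2\,dz\le Cm^2M_4\mathcal E .\qquad∎
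$$

### C.3. From One Eigenvalue to the Whole Tail

Write $\tau_n(K)=\sum_{i>n}\lambda_i(K)$. This is the minimum of $\operatorname{tr}((I-\Pi)K)/N$ over orthogonal projections $\Pi$ of rank at most $n$. Consequently, $\tau_n$ is concave and unitarily invariant, and
$$
\tau_{2n}(K+K')\le\tau_n(K)+\tau_n(K'),\qquad|\tau_n(K)-\tau_n(K')|\le\frac{\|K-K'\|_F}{\sqrt N}.\tag{9}
$$

**Lemma C.4.** *For every $R>0$,*
$$
\tau_n(K_R)\le\frac{Cm^7n\,\mathcal E}{R^2}+\frac1{4N}.
$$

*Proof.* Fix $r>0$ and draw $\omega_1,\omega_2,\dots$ independently from $\varrho_{r/2}$. Define
$$
B_M(x,x')=\frac1M\sum_{j=1}^Me^{i\omega_j^\top(x-x')},\qquad Z_M(x,x')=K_r(x,x')B_M(x,x').
$$
The spectral density of $Z_M$ is $\frac1M\sum_j\varrho_r(\cdot-\omega_j)$. Under $\varrho_r$, the variable $r|\xi|$ has a Gamma distribution with shape $m$, so its fourth moment is at most $Cm^4$. Lemma C.3 therefore gives, for every $M$,
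$$
\mathbb E\lambda_{n+1}(Z_M)\le\Lambda:=Cm^6\mathcal E/r^2 .
$$

The matrix $Z_1$ is a unitary conjugate of $K_r$. The matrix $Z_{2M}$ is the average of two copies of $Z_M$. By (9),
$$
\mathbb E\tau_n(Z_{2M})\le\mathbb E\tau_{2n}(Z_{2M})+n\,\mathbb E\lambda_{n+1}(Z_{2M})\le\mathbb E\tau_n(Z_M)+n\Lambda .
$$
For $M=4^j$, it follows that $\mathbb E\tau_n(Z_M)\le\tau_n(K_r)+2jn\Lambda$.

The Fourier representation of $K_r$ shows that $Z_M$ is also an average of unitary conjugates of $B_M$. By concavity, $\tau_n(B_M)\le\tau_n(Z_M)$. Each entry of $B_M$ has mean $K_{r/2}(x,x')$ and variance at most $1/M$. Hence $\mathbb E\|B_M-K_{r/2}\|_F\le N/\sqrt M$. Using (9) again, we obtain for every integer $j\ge1$
$$
\tau_n(K_{r/2})\le\tau_n(K_r)+\frac{Cjm^6n\,\mathcal E}{r^2}+2^{-j}\sqrt N .
$$

Apply this with $r=2^iR$ and $j=m+i$, and sum over $i\ge1$. As $r\to\infty$, the matrix $K_r$ tends to the all-ones matrix, so $\tau_n(K_r)\to0$. The middle terms sum to at most $Cm^7n\mathcal E/R^2$. The last terms sum to $2^{-m}\sqrt N\le1/(4N)$. ∎

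### C.4. Completing the Proof

Fix an even, smooth function $\psi_1$ supported in $(-1,1)$, with $\psi_1(0)=1$ and nonnegative Fourier transform. A normalized autocorrelation of a smooth bump has these properties. Let $\psi(x)=\prod_{i=1}^m\psi_1(x_i)$. Its Fourier density $G$ is a product of $m$ copies of one even Schwartz probability density.

It follows that $\psi(x)=\mathbb E_{\xi\sim G}\cos(\xi^\top x)\ge1-C|x|^2$. Thus $\psi\ge1/2$ on a ball of some absolute radius $c_0$. The product form also gives
$$
\int|\xi|^2G\le Cm,\qquad\int|\xi||\nabla G|\le Cm^2,\qquad\int|\xi|^2|\nabla^2G|\le Cm^3 .
$$
Indeed, after bounding the norms by coordinate sums, all but at most three factors of each term integrate to one.

Set $s=t/\sqrt m$ and $R=c_0s$. For $x_0\in F$, the function $g=\psi((\cdot-x_0)/s)$ vanishes on $S$, since every point of $S$ differs from $x_0$ by at least $s$ in some coordinate. Lemma C.2 and scaling give $\|g\|_V^2\le Cm^4/s^2=Cm^5/t^2$.

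*Case 1: some ball of radius $R$ centred in $F$ has mass at least $\mu(F)/(4n)$.* The corresponding $g$ has $\|g\|_\mu^2\ge\mu(F)/(16n)$. Hence $\mathcal E\ge c\,t^2\mu(F)/(nm^5)$.

*Case 2: there is no such ball.* Consider the principal submatrix of $K_R/N$ indexed by $F$. Its trace is $\mu(F)$. Its entries are nonnegative, and each row sums to at most
$$
\frac{\mu(F)}{4n}+2^{-(m+1)/2}\mu(F)\le\frac{\mu(F)}{2n}.
$$
So its top $n$ eigenvalues sum to at most $\mu(F)/2$. Eigenvalue interlacing gives $\tau_n(K_R)\ge\mu(F)/2$. Since $\mu(F)\ge1/N$, Lemma C.4 implies
$$
\frac{\mu(F)}4\le\frac{Cm^7n\,\mathcal E}{R^2}\le\frac{Cm^8n\,\mathcal E}{t^2}.
$$

In both cases, $\mathcal E\ge c\,t^2\mu(F)/(nm^8)$. Lemma B.1 now gives $\mathcal E\ge c\,\Phi(S)/(nm^9)$, which proves Theorem C.1. ∎

## D. Proof of Theorem 4.2

**Theorem D.1 (Formal version of Theorem 4.2).** *Suppose $P\ge C\ell\,(d+\log(\ell\Delta))$ and $L\ge C\log(\ell\Delta)$. For every $S\subset\mathcal X_U$ with $1\le|S|\le n$, there is a single network $g\in\mathcal D_{P,L}$ with $g|_S=0$ and*
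$$
\|g\|_\mu^2\ge c\,\min\{1,P/n\}\,\Phi(S)/\ell^4 .
$$

*Proof.* Take $A,m,t,F$ from Lemma B.1. Put $s=t/(2\sqrt m)$ and $u(x)=Ax/s+u_0$, with $u_0$ uniform on $[0,1]^m$. Points of $F$ and points of $S$ are at least $2\sqrt m$ apart under $u$. They therefore lie in different cells of the integer grid.

*The function.* Draw $\alpha\in[0,1]^m$ and $\alpha_0\in[0,1]$ uniformly and independently. With $\{\cdot\}$ denoting the fractional part, define
$$
\operatorname{bucket}(x)=\big\lfloor2n\{\alpha^\top\lfloor u(x)\rfloor+\alpha_0\}\big\rfloor,\qquad\operatorname{gap}(x)=\min_i\operatorname{dist}(u_i(x),\mathbb Z).
$$
For a set $\mathcal B$ of buckets, let
$$
g_{\mathcal B}(x)=s\operatorname{gap}(x)\,\mathbf 1[\operatorname{bucket}(x)\in\mathcal B].
$$
If $x,x'$ lie in the same cell, their gaps differ by at most $|u(x)-u(x')|$. If they lie in different cells, both gaps are at most $|u(x)-u(x')|$. In either case,
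$$
|g_{\mathcal B}(x)-g_{\mathcal B}(x')|\le|Ax-Ax'|\le|x-x'| .
$$

*Its size on the pool.* For each $x$, a union bound over the coordinates gives $\operatorname{gap}(x)\ge1/(4m)$ with probability at least $1/2$. Given $u_0$, two different cells receive independent uniform buckets. So a point of $F$ shares a bucket with $S$ with conditional probability at most $1/2$.

Let $\mathcal B_0$ be the set of buckets that contain no point of $S$. Then
$$
\mathbb E\|g_{\mathcal B_0}\|_\mu^2\ge\frac{s^2\mu(F)}{64m^2}\ge\frac{c\,\Phi(S)}{m^4}.
$$
Fix an outcome attaining this bound. For an integer $h\ge1$, let $\mathcal B$ consist of the $h$ buckets of $\mathcal B_0$ that contribute most, or all of them if there are fewer. Then $g_{\mathcal B}$ vanishes on $S$, and
$$
\|g_{\mathcal B}\|_\mu^2\ge c\,\min\{1,h/(2n)\}\,\Phi(S)/m^4 .
$$

*The network.* It remains to compute $g_{\mathcal B}$ on the pool. On a finite set, a threshold function equals a scaled difference of two ReLUs. The identity is also a difference of two ReLUs.

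The map $u$ takes $O(md)$ parameters. Since $2t$ is a nonzero distance in the pool, each coordinate of $u$ ranges over an interval of length at most $4\sqrt m\Delta$. Hence these coordinates, and $\alpha^\top\lfloor u\rfloor+\alpha_0$, can each be shifted by an integer into $[0,2^b)$ with $b=O(\log(\ell\Delta))$. The successive operations
$$
v\mapsto v-2^j\,\mathbf 1[v\ge2^j],\qquad j=b-1,\dots,0,
$$
compute a fractional part, and hence a floor, with $O(b)$ parameters and layers.

The gap is a minimum of $2m$ numbers, which takes $O(m)$ parameters and $O(\log m)$ layers. The indicator $I$ of $\operatorname{bucket}(x)\in\mathcal B$ tests membership in at most $h$ intervals, which takes $O(h)$ parameters and $O(1)$ layers. Since the gap lies in $[0,1/2]$, we have $g_{\mathcal B}=s\,\phi(\operatorname{gap}+I-1)$.

In total, the network has $O(m(d+b)+h)$ parameters and $O(b+\log m)$ layers. Under the assumptions on $P$ and $L$, we may take $h=\lfloor cP\rfloor\ge1$. ∎

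## E. Examples

### E.1. Proof of Proposition 4.4

Take $N$ large with $b$ dividing $N-1$, and set $r=3b/(c_\Theta N)<1$. Let $e_0,\dots,e_{b+1}$ be orthonormal. The pool has $(N-1)/b$ copies of each point
$$
v_i=\sqrt{1-r^2}\,e_0+re_i,\qquad i=1,\dots,b,
$$
and one copy of $e_{b+1}$.

For distinct points of this pool, $x^\top x'=x_0x_0'$. The NTK matrix on the distinct points is therefore the positive semidefinite matrix $(\Theta(x_0x_0'))$ plus a nonnegative diagonal matrix. The diagonal entry at $v_i$ is $1-\Theta(1-r^2)\ge c_\Theta r$. This is a component of the prior independent of all other locations, so an unlabelled $v_i$ has posterior variance at least $c_\Theta r$.

A set that omits some $v_i$ thus has average posterior variance at least $c_\Theta r(N-1)/(bN)>1/N$. The set $\{v_1,\dots,v_b\}$ has average posterior variance at most $1/N$, so EV-GP selects it. The neuron $\phi(e_{b+1}^\top x)$ vanishes on this set and has squared $\mu$-norm $1/N$. It also vanishes on a uniform sample of size $b$ with probability at least $1-b/N$.

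In contrast, $S'=\{v_1,e_{b+1}\}$ satisfies
$$
\mathcal E_{\mathcal D_1}(S')\le\Phi(S')\le2r^2=\frac{18b^2}{c_\Theta^2N^2}.\qquad∎
$$

### E.2. Necessity of the Factor $d$ in Theorem 3.1

Let $d=n+1$ and $r=1/(5\sqrt n)$. Take the pool
$$
\{e_i+jr\,e_0:\ 1\le i\le n,\ 1\le j\le4\}.
$$
Choosing one point for each $i$ gives $\Phi_n\le9r^2$.

Any set $S$ of at most $2n$ points leaves an unlabelled point, with index $j_i$, for at least $n/2$ values of $i$. Set $j_i=5$ for the other values. The linear function $u(x)=x_0-r\sum_ij_ix_i$ has gradient of length at most $\sqrt2$. Hence
$$
g=\phi(u+r)-2\phi(u)+\phi(u-r)
$$
has path norm at most $4\sqrt2$. It vanishes on $S$ and equals $r$ on at least one eighth of the pool. Therefore
$$
\mathcal E_{\mathcal D_1}(S)\ge\frac{r^2}{256}\ge\frac{c\,d\,\Phi_n}n .
$$
So no selection rule can remove the factor $d$ from a guarantee stated in terms of $\Phi_n$. ∎
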